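# Convergence Rates for Learning with Dual Losses and One Message Pass per Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured predictors based on a linear programming (LP) relaxation can be trained without ever solving the relaxation. The DLPW algorithm of Meshi et al. (2010) alternates a few passes of dual coordinate descent on one example with a step on the weights. Its analysis was asymptotic, and its rate was left open. We prove rates for $\ell_2$-regularized pairwise models with soft-max messages, all valid with one pass per example visit.

When examples are visited in epochs and no projection is used, DLPW has error $O(1/T)$ on the smoothed objective. With annealing it has error $O(1/\sqrt T)$ on the original, nonsmooth objective. We then sample examples uniformly and compute messages and gradients at a running average of the weights. With suitable annealing, this gives expected error $O(1/T)$ on the nonsmooth objective. A full-batch version with momentum gives $O(1/T^2)$.

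The last two bounds depend on the data only through its size and norm. They and their parameter settings involve a constant determined by the graph and label sets, which we bound by $10\sqrt d$ for $d$ binary labels. Finally, we show that the original convergence claim for binary labels without smoothing is false.

## 1. Introduction

A structured predictor outputs $d$ labels at once by maximizing a score that couples them. On graphs with cycles this maximization is generally intractable, and it is often replaced by an LP relaxation. Training is then expensive, since a subgradient of the loss on one example requires the solution of an LP.

Meshi, Sontag, Jaakkola and Globerson (2010) avoided this cost by writing each loss through its LP dual. Their algorithm, DLPW, stores dual variables, or messages, for every example. It improves them by $R$ passes of coordinate descent when the example is visited, and then updates the weights. Their theorem states that the method converges if the maxima in the dual are replaced by soft-maxima at a fixed temperature, or if the labels are binary. They noted that exact inner minimization gives error $O(1/T)$ after $T$ steps, and asked for a rate for their own algorithm.

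There are two obstacles. The messages are stale, because the weights move between visits to an example. Also, reaching the true optimum requires lowering the temperature, which weakens the progress guaranteed by a pass. Balancing the two errors in the usual way yields only $O(1/\sqrt T)$.

In this paper we first establish explicit rates for the soft-max DLPW iteration (Theorem 1). Our main result, Theorem 2, shows that an averaged and annealed variant has expected error $O(1/T)$ on the unsmoothed objective with $R=1$. This is the order in $T$ obtained with an exact LP solver, though our constant is larger and grows with the number of examples. Adding momentum and using the full data set in each step gives $O(1/T^2)$ (Theorem 3).

Both fast rates rest on a growth inequality whose constant involves no condition number of the data. We show that this constant is polynomial for binary labels on every graph. For larger label sets we prove only that it is finite.

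Smoothing cannot simply be dropped. In Section 5 we give a model with two binary variables on which unsmoothed DLPW remains at a suboptimal point forever, for every $R$.

## 2. Problem Formulation

Consider a graph with $d$ nodes and edge set $E$. Node $j$ has neighbors $N(j)$, degree $d_j$, and between $2$ and $k$ labels. A *factor* $\alpha$ is a node or an edge, and $\mathcal Y_\alpha$ is its set of assignments. Example $m\in\{1,\dots,n\}$ has potentials

$$\theta^m_\alpha(y_\alpha;w)=w\cdot\Delta f^m_\alpha(y_\alpha)+e^m_\alpha(y_\alpha),$$

abbreviated $\theta^m(w)=\Phi^m w+e^m$. The feature differences $\Delta f^m_\alpha$ and the task losses $e^m_\alpha\ge0$ vanish at the true labels. We assume $\sum_\alpha\max e^m_\alpha\le1$, as holds for the normalized Hamming loss.

The local polytope $\mathcal M_L$ consists of the families of distributions $\mu_\alpha$ in which the marginals of each $\mu_{ij}$ are $\mu_i$ and $\mu_j$. The training objective is

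$$F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_m\ell_m(w),\qquad \ell_m(w)=\max_{\mu\in\mathcal M_L}\mu\cdot\theta^m(w).\tag{1}$$

This is Eq. 7 of Meshi et al. (2010) divided by $C=1/\lambda$. Its minimizer is $w^*$ and its minimum is $F^*\ge0$.

**Dual losses.** Messages $\delta_{ij}(y_j)$ act on the potentials through the linear map

$$(A\delta)_j=\sum_{i\in N(j)}\delta_{ij}(y_j),\qquad (A\delta)_{ij}=-\delta_{ij}(y_j)-\delta_{ji}(y_i).$$

For $0<K<\infty$ let $\operatorname{smax}_K\varphi=\frac1K\log\sum_y e^{K\varphi(y)}$, and let $\operatorname{smax}_\infty=\max$. Define

$$g_K(\delta;\theta)=\sum_\alpha\operatorname{smax}_K(\theta+A\delta)_\alpha,\qquad g^m_K(w,\delta)=g_K(\delta;\theta^m(w)).$$

With one message vector $\delta^m$ per example, the joint objective is

$$h_K(w,\delta)=\frac\lambda2\|w\|^2+\frac1n\sum_m g^m_K(w,\delta^m).\tag{2}$$

It is jointly convex and nonincreasing in $K$. Put $F_K(w)=\min_\delta h_K(w,\delta)$ and $F_K^*=\min_wF_K(w)$. LP duality gives $\min_\delta g^m_\infty(w,\delta)=\ell_m(w)$ (Werner, 2007). Hence, with $\Lambda=\sum_\alpha\log|\mathcal Y_\alpha|\le(d+2|E|)\log k$,

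$$F(w)\le h_\infty(w,\delta)\le h_K(w,\delta)\le h_\infty(w,\delta)+\Lambda/K.\tag{3}$$

For finite $K$ the *beliefs* are the distributions $\mu_\alpha\propto\exp\big(K(\theta+A\delta)_\alpha\big)$. The gradients of $g^m_K$ in $\delta$ and $w$ are $A^\top\mu$ and $(\Phi^m)^\top\mu$.

**Constants.** Let $G>0$ bound $\|\sum_\alpha\Delta f^m_\alpha(y_\alpha)\|$ over all $m$ and all choices of one assignment per factor, consistent or not. Then $g^m_K$ and $\ell_m$ are $G$-Lipschitz in $w$. Write $\operatorname{osc}\varphi=\max\varphi-\min\varphi$, and define the seminorms

$$\|\theta\|_o=\Big(\sum_\alpha(\operatorname{osc}\theta_\alpha)^2\Big)^{1/2},\qquad\|\delta\|_A=\|A\delta\|_o .$$

The second derivative of $\operatorname{smax}_K$ in a direction $\varphi$ is $K$ times a variance of $\varphi$, which is at most $K(\operatorname{osc}\varphi)^2/4$. Together with the definition of $G$, this gives

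$$\frac{d^2}{ds^2}\,g_K(\delta;\theta+s\varphi)\le\frac K4\|\varphi\|_o^2,\qquad \|\Phi^mu\|_o\le\sum_\alpha\operatorname{osc}(\Phi^mu)_\alpha\le2G\|u\|.\tag{4}$$

In particular, $g^m_K$ is $KG^2$-smooth in $w$.

Let $W$ be a ball about the origin, of radius $r\le G/\lambda$, that contains the minimizer of the objective under consideration ($F$ or $F_K$). The radius $G/\lambda$ always qualifies. Let $B>0$ bound $\|\theta^m(w)\|_o$ for all $m$ and $w\in W$. One may take $B=1+2Gr$.

## 3. Rates for Optimization via Dual Losses

This section presents the algorithms and their guarantees. The proofs are in Appendix A.

### 3.1. One pass of coordinate descent

The *star update* at node $j$ resets all messages entering $j$:

$$\gamma_{ij}(y_j)=\operatorname{smax}_{K,\,y_i}\big[\theta_{ij}(y_i,y_j)-\delta_{ji}(y_i)\big],\qquad \psi_j=\frac{\theta_j+\sum_{i\in N(j)}\gamma_{ij}}{1+d_j},\qquad \delta_{ij}\leftarrow\gamma_{ij}-\psi_j .\tag{5}$$

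This is Eq. 11 of Meshi et al. (2010). A *pass* applies it once at every node, in any order, and costs $O(\sum_\alpha|\mathcal Y_\alpha|)$ operations.

We need two properties. The first is that the decrease achieved by a pass controls the gradient.

**Lemma 1.** *Let $K<\infty$. Suppose that $R\ge1$ passes at fixed potentials $\theta$ take $\delta$ to $\delta^+$ and decrease $g_K$ by $q$. Then for every message vector $v$,*

$$|\nabla_\delta g_K(\delta;\theta)\cdot v|\le\sqrt{Kq}\,\|v\|_A,\qquad|\nabla_\delta g_K(\delta^+;\theta)\cdot v|\le\sqrt{Kq}\,\|v\|_A .$$

*If $\theta=\theta^m(w)$, then also $\|\nabla_wg^m_K(w,\delta^+)-\nabla_wg^m_K(w,\delta)\|\le2G\sqrt{RKq}$.*

The second is that messages stay bounded, whatever their history or the temperature.

**Lemma 2.** *Let $0<K\le\infty$. After a pass at potentials $\theta$, started from any messages, $\|\delta\|_A\le4\|\theta\|_o$. Moreover, $g_K(\cdot;\theta)$ has a minimizer obeying the same bound.*

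### 3.2. A rate for DLPW

In iteration $t$, DLPW picks an example $m$ and makes $R$ passes on $\delta^m$ at $\theta^m(w_t)$. Using the new messages, it sets

$$w_{t+1}=w_t-\frac1{\lambda t}\big(\lambda w_t+\nabla_wg^m_K(w_t,\delta^m)\big).\tag{6}$$

As in the convergence proof of Meshi et al. (2010), we omit the projection step and work in *epochs* that visit every example once. The order may change between epochs.

**Theorem 1.** *Take $r=G/\lambda$ and $M=10RG^4/\lambda^2+512B^2$. Run DLPW from any initial point with $R\ge1$, and let $(w,\delta)$ be its state after $J$ epochs.*

*(a) For fixed $K<\infty$,*

$$h_K(w,\delta)-F^*_K\le\frac{KM}{J}+\frac{\Delta_1}{J^2}.$$

*(b) If epoch $j$ uses $K_j=\sqrt{j\Lambda/M}$, then*

$$h_{K_J}(w,\delta)-F^*\le3\sqrt{\frac{M\Lambda}{J}}+\frac{\Delta_1}{J^2}.$$

*In each part, $\Delta_1$ is the value of the left side after the first epoch.*

By Eq. 3, part (b) also bounds $F(w)-F^*$. Thus annealed DLPW solves the unsmoothed problem for all label sets.

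### 3.3. A growth inequality that is uniform over data sets

To improve on $1/\sqrt T$, we must use the fact that the messages approach optimal ones as training proceeds.

**Lemma 3.** *There is a constant $H\ge1$, depending only on the graph and the label sets, with the following property. For all $\theta$ and $\delta$, some minimizer $\xi$ of $g_\infty(\cdot;\theta)$ satisfies*

$$\|\delta-\xi\|_A\le H\big(g_\infty(\delta;\theta)-g_\infty(\xi;\theta)\big).$$

*For binary labels on any graph, $H=10\sqrt d$ has this property.*

Fix such an $H$ and put

$$\kappa=16\big(HB+H^2G^2/\lambda\big).\tag{7}$$

For binary labels and $B=1+2Gr$, we have $\kappa=O\big(d(1+G^2/\lambda)\big)$.

**Lemma 4.** *Suppose $w^*\in W$ and $\|\delta^m\|_A\le4B$ for all $m$. Let $\xi^m$ be a minimizer of $g^m_\infty(w^*,\cdot)$ nearest to $\delta^m$ in $\|\cdot\|_A$. Then for every $w$,*

$$\frac1n\sum_m\|\delta^m-\xi^m\|_A^2\le\kappa\big(h_\infty(w,\delta)-F^*\big).$$

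We apply a polyhedral error bound only to the constraints of a single example, and let the regularizer control $w$. This is why the features enter $\kappa$ through their norm alone.

### 3.4. Averaged DLPW and its convergence

Algorithm 1 evaluates the potentials at a running average $\bar w_t$ of the weights. It also reads the gradient just before the passes, so that the gradient is unbiased for the current joint objective. Messages are still changed only by Eq. 5, and an iteration has the same order of cost as in DLPW.

> **Algorithm 1: Averaged DLPW**
>
> Set $w_1=\bar w_0=0$ and $\delta^m=0$ for all $m$. For $t=1,\dots,T$:
>
> 1. Set $\bar w_t=\bar w_{t-1}+\frac2{t+1}(w_t-\bar w_{t-1})$.
> 2. Draw $m$ uniformly and independently of the past. Set $v_t=\nabla_wg^m_{K_t}(\bar w_t,\delta^m)$.
> 3. Make $R\ge1$ passes on $\delta^m$ at $\theta^m(\bar w_t)$, with parameter $K_t$.
> 4. Set $w_{t+1}=\Pi_W\big(w_t-\frac{2}{\lambda(t+1)}(\lambda w_t+v_t)\big)$, where $\Pi_W$ is Euclidean projection.
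>
> Return $\bar w_T$.

**Theorem 2.** *For every $R\ge1$ and $T\ge1$, Algorithm 1 satisfies the following.*

*(a) If $K_t=K<\infty$, then*

$$\mathbb E\,F_K(\bar w_T)-F_K^*\le\frac{8G^2/\lambda+64nKB^2}{T+1}.$$

*(b) If $K_t=\frac1{6B}\sqrt{\Lambda t/n}$, then*

$$\mathbb E\,F(\bar w_T)-F^*\le\frac{8G^2}{\lambda(T+1)}+24B\sqrt{\frac{n\Lambda}T}.$$

*(c) If $K_t=t/(2n\kappa)$, then*

$$\mathbb E\,F(\bar w_T)-F^*\le\frac{16G^2/\lambda+8n\kappa\Lambda}{T+1}.$$

*(d) If $K_t=t/\log(t+2)$, then $\mathbb E\,F(\bar w_T)-F^*\le Z\log(T+2)/(T+1)$, where $Z$ depends only on $n,G,\lambda,B,\Lambda,\kappa$.*

Part (c) is the main result. For binary labels it gives

$$\mathbb E\,F(\bar w_T)-F^*=O\!\left(\frac{n\,d\,(d+|E|)\,(1+G^2/\lambda)}{T}\right).$$

Nothing is assumed about tightness of the relaxation or uniqueness of LP solutions. Parts (a) and (b) do not involve $H$. Part (d) needs no knowledge of $H$, but our bound on $Z$ is exponential in $n\kappa$.

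The mechanism is as follows. With averaging, convexity alone accounts for the movement of the weights, so the smoothness constant $KG^2$ never appears. The error due to unfinished inference is charged to the decrease made by the next pass. What remains is proportional to $K_t$ times the squared distance to optimal messages. Lemma 4 bounds that squared distance by the current error, which allows $K_t$ to grow linearly.

### 3.5. Adding momentum

If every step may process all examples, the same lemmas give a faster rate. Put $\sigma=2+\max_jd_j$. For a direction $(u,v)$ in the space of weights and messages, define

$$\|(u,v)\|_K^2=(\lambda+2KG^2)\|u\|^2+\frac{2K\sigma}n\sum_m\|v^m\|_2^2 .$$

> **Algorithm 2: One stage of DLPW with momentum**
>
> The input is a point $X_0=(w,\delta)$ and an error bound $\eta$. Set $Z_1=X_0$, $K=4\Lambda/\eta$ and $T=\lceil4+5\sqrt{\Lambda\sigma k\kappa/\eta}\,\rceil$. For $t=1,\dots,T$:
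>
> 1. Set $Y_t=X_{t-1}+\frac2{t+1}(Z_t-X_{t-1})$.
> 2. Let $Z_{t+1}$ minimize $t\,\nabla h_K(Y_t)\cdot Z+\|Z-Z_t\|_K^2$ over points $Z$ whose weights lie in $W$.
> 3. Give $X_t$ the weights of $\tilde X_t=X_{t-1}+\frac2{t+1}(Z_{t+1}-X_{t-1})$.
> 4. Obtain the messages of $X_t$ by one pass per example at these weights, starting from the messages of $Y_t$.
>
> Return $X_T$.

Step 2 is a scaled gradient step followed by projection of the weights onto a ball. An iteration therefore costs one gradient evaluation and one pass per example.

**Theorem 3.** *Let $0<\epsilon<1$. Starting from $(0,0)$, run Algorithm 2 successively with $\eta=1,\frac12,\frac14,\dots$ as long as $\eta>\epsilon$. The final weights satisfy $F(w)-F^*\le\epsilon$, and the total number of iterations is at most*

$$18\sqrt{\Lambda\sigma k\kappa/\epsilon}+5\lceil\log_2(1/\epsilon)\rceil .$$

## 4. Previous Approaches

The work closest to DLPW is the blending algorithm of Hazan and Urtasun (2010) and Hazan et al. (2012). It alternates message updates with full gradient steps, and they prove asymptotic convergence at a fixed positive temperature. Hazan et al. also point out that optimality is hard to certify at zero temperature. We know of no earlier rate for DLPW with a fixed number of passes.

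With exact inference, stochastic subgradient descent and block-coordinate Frank–Wolfe have error $O(1/T)$ (Shalev-Shwartz et al., 2007; Lacoste-Julien et al., 2012; 2013). With exact smoothed inference, accelerated methods need on the order of $1/\sqrt\epsilon$ steps (Zhang et al., 2010; Pillutla et al., 2018). Theorems 2(c) and 3 reach these orders, with larger constants, without solving any inference problem.

Other methods avoid global inference in different ways. Meshi et al. (2015) soften the consistency constraints and apply Frank–Wolfe, with a rate that deteriorates as the constraints are tightened. Augmented Lagrangian methods converge linearly for structured SVMs (Yen et al., 2016) and for smoothed CRF objectives (Hu and Obozinski, 2018). On one fixed data set, as $\epsilon\to0$, a linear rate is better than ours. For the nonsmooth problem, however, that rate involves error-bound constants of the whole training problem, which depend on the features.

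Bounds that are uniform over data of a given norm follow by applying smoothing or primal-dual methods to Eq. 2 (Nesterov, 2005; Chambolle and Pock, 2011). They are of order $1/T$, with polynomial constants for all label sets. Their $1/T^2$ versions require strong convexity, which fails in the messages. To our knowledge, Theorem 3 is the first data-uniform $O(1/T^2)$ bound for Eq. 1 on general graphs that uses only local operations.

Several of our tools are borrowed:

- Querying gradients at a running average is due to Nesterov and Shikhman (2015) and Cutkosky (2019). The weights $t$ and the step size in Algorithm 1 follow Lacoste-Julien et al. (2012).
- Measuring the progress of smooth coordinate descent through relative entropy appears in Meshi et al. (2012), Altschuler et al. (2017) and Peyré (2026). See also Lee et al. (2020). Lemma 2 parallels a known bound on Sinkhorn potentials (Dvurechensky et al., 2018).
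- The existence of $H$ is a form of Hoffman's (1952) bound. Its binary estimate quantifies the fact that arc consistency certifies LP optimality in binary models (Kolmogorov and Wainwright, 2005; Werner, 2007).
- Algorithm 2 combines Tseng's (2008) accelerated scheme with homotopy smoothing (Xu et al., 2016), which is known to give about $1/\sqrt\epsilon$ iterations under quadratic growth. Lee et al. (2020) earlier combined momentum with star updates for inference. The new input to Theorem 3 is the data-uniform growth constant of Lemma 4.

## 5. A Counterexample for the Hard Maximum

Meshi et al. (2010) state that DLPW also converges with $K=\infty$ when the labels are binary. This fails even on a single edge, where the relaxation is exact.

**Proposition 4.** *There is a problem with one example, two binary variables, $C=1$ and the normalized Hamming loss, and a starting point with $\|w_1\|\le\sqrt C$ and $\delta=0$, on which DLPW with $K=\infty$ has $F(w_t)-F^*\ge\frac14$ for all $t$. Nodes are updated in the order $1,2$. The conclusion holds for every $R\ge1$ and all step sizes, with or without projection onto the ball of radius $\sqrt C$. The subgradient is unique at every step.*

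*Proof.* The true labeling is $(0,0)$. Node 1 has the feature $y_1$ with weight $w_a$, and node 2 has no feature. The edge feature, with weight $w_b$, equals $0$ at $(0,0)$, $1$ at $(1,1)$, and $2$ otherwise. Thus

$$F(w)=\tfrac12\|w\|^2+\max\{0,\ 1+w_a+w_b,\ \tfrac12+w_a+2w_b,\ \tfrac12+2w_b\}.$$

We have $F(0,-1)=\frac12$ and $F(-\frac12,-\frac12)=\frac14$. Start at $w_1=(0,-1)$.

Let $a=\delta_{21}(1)-\delta_{21}(0)$ and $b=\delta_{12}(1)-\delta_{12}(0)$. Suppose $w=(0,-1)$ and $a,b\in[-1,0]$. Then

$$\gamma_{21}(1)-\gamma_{21}(0)=\max\{-2,-1-b\}-\max\{0,-2-b\}=-1-b,$$

and symmetrically for $\gamma_{12}$. A pass therefore performs $a\leftarrow-\frac34-\frac b2$ and then $b\leftarrow-\frac34-\frac a2$. After $p\ge1$ passes,

$$a=-\tfrac12-4^{-p},\qquad b=-\tfrac12+\tfrac12\,4^{-p}.$$

In the table of node 1, the entry of label 1 minus that of label 0 is $\frac12+a<0$, so the unique maximizer is $0$. In the edge table, relative to $(0,0)$, the entry $(1,1)$ is $-1-a-b>0$, and the other two entries are $-2-a<0$ and $-2-b<0$. Its unique maximizer is $(1,1)$.

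The gradient of the dual loss in $w$ is thus $(0,1)$, which cancels the gradient $(0,-1)$ of the regularizer. By induction the weights never move. ∎

The limit point is optimal in $w$ for fixed $\delta$, and in $\delta$ for fixed $w$. For a nonsmooth function this does not imply joint optimality, and this is where the original argument breaks down.

## 6. Discussion

For pairwise models, one annealed pass per step suffices to obtain the $O(1/T)$ order of stochastic training with exact inference, provided the pass is made at averaged weights. Full batches and momentum give $O(1/T^2)$. These are worst-case guarantees. We have not optimized their constants or tested the algorithms empirically, and the counterexample does not contradict the experiments of Meshi et al. (2010).

Two questions remain. The first is to identify multi-label models for which $H$ is polynomial. For general label sets, our polynomial bounds on the unsmoothed objective are only of order $1/\sqrt T$. The second is whether some annealing schedule gives $O(1/T)$ on that objective without averaging.

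## A. Convergence Proofs

We write $\operatorname{avg}_m$ for $\frac1n\sum_m$.

### A.1. Proof of Lemma 1

After the update at $j$, the reparameterized table of node $j$ equals $\psi_j$. So does the soft-max over $y_i$ of each incident edge table, since it equals $\gamma_{ij}-\delta_{ij}$. Hence each $\mu_{ij}$ has marginal $\mu_j$, and the gradient in the updated messages vanishes.

If $\mu,\mu'$ are the beliefs of tables $\varphi,\varphi'$, then

$$\operatorname{smax}_K\varphi-\operatorname{smax}_K\varphi'=\mu'\cdot(\varphi-\varphi')+\tfrac1K\mathrm{KL}(\mu'\|\mu).$$

Sum this over the factors changed by the update, with primes denoting new values. The linear terms sum to zero because the block gradient vanishes. So the update decreases $g_K$ by $\frac1K\sum_\alpha\mathrm{KL}(\mu'_\alpha\|\mu_\alpha)$.

Let $\tau_c$ be the total variation distance moved in one change $c$ of one belief. Pinsker's inequality, summed over all changes in the $R$ passes, gives

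$$\sum_c\tau_c^2\le Kq/2.\tag{8}$$

A change $c$ alters the expectation of a function $\varphi$ by at most $\tau_c\operatorname{osc}\varphi$.

Consider one pass, with initial beliefs $\mu^0$ and final beliefs $\mu^1$. Name each edge $ij$ so that $i$ is updated before $j$, and let $\mu'_{ij}$ be its intermediate belief. Then $\mu'_{ij}$ has $i$-marginal $\mu^1_i$, and $\mu^1_{ij}$ has $j$-marginal $\mu^1_j$. Regard $v_{ji}$ as a function of $y_i$ and $v_{ij}$ as a function of $y_j$. The two marginal identities give

$$\mu^0\cdot Av=\sum_j(\mu^0_j-\mu^1_j)\cdot(Av)_j+\sum_{ij}\Big[(\mu'_{ij}-\mu^0_{ij})\cdot(v_{ji}+v_{ij})+(\mu^1_{ij}-\mu'_{ij})\cdot v_{ij}\Big],$$

$$\mu^1\cdot Av=\sum_{ij}(\mu'_{ij}-\mu^1_{ij})\cdot v_{ji}.$$

Note that $\operatorname{osc}(Av)_{ij}=\operatorname{osc}v_{ij}+\operatorname{osc}v_{ji}$. Each term therefore pairs a distinct change of some factor $\alpha$ with a function of oscillation at most $\operatorname{osc}(Av)_\alpha$. Each factor occurs at most twice. By Cauchy–Schwarz and Eq. 8, both expressions have absolute value at most $\sqrt{Kq/2}\cdot\sqrt2\,\|v\|_A$. Applying the first to the first pass and the second to the last pass proves the two message bounds.

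Each belief changes at most $2R$ times. If $\bar\tau_\alpha$ is the total variation distance between its first and last values, Eq. 8 gives $\sum_\alpha\bar\tau_\alpha^2\le RKq$. For a unit vector $u$, the change in $\mu\cdot\Phi^mu$ is at most $\sqrt{RKq}\,\|\Phi^mu\|_o\le2G\sqrt{RKq}$. ∎

### A.2. Proof of Lemma 2

Changing $y_j$ changes each argument of the soft-max in Eq. 5 by at most $\operatorname{osc}\theta_{ij}$. Thus $\operatorname{osc}\gamma_{ij}\le\operatorname{osc}\theta_{ij}$, whatever $\delta_{ji}$ is. Let $p_j=\operatorname{osc}\psi_j$. By Cauchy–Schwarz,

$$(1+d_j)p_j^2\le(\operatorname{osc}\theta_j)^2+\sum_{i\in N(j)}(\operatorname{osc}\theta_{ij})^2,$$

so $\sum_j(1+d_j)p_j^2\le2\|\theta\|_o^2$.

After the pass, $(A\delta)_j=\psi_j-\theta_j$ and $\delta_{ij}=\gamma_{ij}-\psi_j$. Hence

$$\operatorname{osc}(A\delta)_j\le\operatorname{osc}\theta_j+p_j,\qquad\operatorname{osc}(A\delta)_{ij}\le2\operatorname{osc}\theta_{ij}+p_i+p_j .$$

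The triangle inequality now gives

$$\|\delta\|_A\le2\|\theta\|_o+\Big(\sum_j(1+2d_j)p_j^2\Big)^{1/2}\le4\|\theta\|_o .$$

A pass never increases $g_K$. For finite $K$ this was shown in A.1. For $K=\infty$, the $1+d_j$ maxima affected by the update at $j$ always sum to at least $\max(\theta_j+\sum_i\gamma_{ij})$, and the update attains this value.

Finally, $\|v\|_A=0$ exactly when each message $v_{ij}$ is constant, and adding such a $v$ leaves $g_K$ unchanged. Modulo these constants, $\|\cdot\|_A$ is a norm and the ball of radius $4\|\theta\|_o$ is compact. A pass maps any point into this ball without increasing $g_K$, so the ball contains a minimizer. ∎

### A.3. Proof of Lemma 3

We continue to work modulo constant messages. For a family $U$ of nonempty sets $U_\alpha\subseteq\mathcal Y_\alpha$, let

$$P_U=\{A^\top\mu:\ \text{each }\mu_\alpha\text{ is a distribution supported on }U_\alpha\}.$$

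For every $\theta$, each subdifferential of $g_\infty(\cdot;\theta)$ is one of these finitely many compact sets. Choose $H\ge1$ so that, whenever $0\notin P_U$, every element of $P_U$ has dual norm at least $1/H$.

Take $H'>H$, and let $\xi$ minimize $g_\infty(\xi;\theta)+\|\xi-\delta\|_A/H'$. Such a point exists because $g_\infty$ is bounded below. Some subgradient of $g_\infty$ at $\xi$ has dual norm at most $1/H'<1/H$. Thus $0$ is also a subgradient, and $\xi$ minimizes $g_\infty$. Comparing $\xi$ with $\delta$ gives

$$\|\xi-\delta\|_A\le H'\big(g_\infty(\delta;\theta)-g_\infty(\xi;\theta)\big).$$

Letting $H'\downarrow H$ proves the claim for a nearest minimizer.

**Binary labels.** Suppose $0\notin P_U$. It suffices to find $v$ with $\|v\|_A\le10\sqrt d$ and $\mu\cdot Av\ge1$ for all $\mu$ supported on $U$.

Delete labels one at a time. Label $a$ of node $j$ may be deleted if either

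1. $a\notin U_j$, or
2. for some neighbor $i$, the set $X$ of labels of $i$ paired with $a$ in $U_{ij}$ consists of already deleted labels.

Stop when no deletion is possible or when a node has lost both labels.

Suppose no node is emptied. Give each node the uniform distribution on its surviving labels. On each edge, every surviving label has a surviving partner. If one endpoint has a single survivor, the product distribution is supported on $U_{ij}$. If both have two, then $U_{ij}$ has no empty row or column, so it contains a perfect matching, and we use the uniform distribution on that matching. This gives $\mu\in\mathcal M_L$ supported on $U$, contradicting $0\notin P_U$.

So some node is emptied, after at most $d+1$ deletions. Before the last deletion no node has lost both labels, so $|X|\le1$ in each use of rule 2. To such a use associate the vector with $v_{ij}=\mathbf 1_{\{a\}}$, $v_{ji}=-\mathbf 1_X$, and all other messages zero. For $\mu$ supported on $U$ it satisfies

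$$\mu\cdot Av=\mu_j(a)-\mu_i(X)+\big[\mu_{ij}(y_i\in X)-\mu_{ij}(y_j=a)\big]\ge\mu_j(a)-\mu_i(X).$$

From a deleted label, move to the label in $X$, and continue until $X$ is empty or a label deleted by rule 1 is reached. Deletion times strictly decrease along this chain. The sum of its vectors has $\mu\cdot Av\ge\mu_j(a)$, by telescoping. Let $v$ be the sum over the two chains that start at the emptied node. Then $\mu\cdot Av\ge1$.

The node tables of $Av$ also telescope. What remains is a constant at the emptied node and at most two negative indicators, which contribute at most $4$ to $\|v\|_A^2$.

Let $c_{ij}$ count the vectors in the sum that use edge $ij$. Each deletion occurs at most twice, and at most three deletions take place at the endpoints of an edge. Hence $c_{ij}\le6$ and $\sum c_{ij}\le2(d+1)$. Since $\operatorname{osc}(Av)_{ij}\le2c_{ij}$,

$$\|v\|_A^2\le4+4\sum_{ij}c_{ij}^2\le4+48(d+1)\le100d.\qquad∎$$

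### A.4. Proof of Lemma 4

Let $s_m=g^m_\infty(w,\delta^m)-\ell_m(w)\ge0$. Both terms are $G$-Lipschitz in $w$, so the corresponding gap at $w^*$ is at most $s_m+2G\|w-w^*\|$. Lemmas 2 and 3 give

$$\|\delta^m-\xi^m\|_A\le\min\{8B,\ Hs_m+2HG\|w-w^*\|\}\le\min\{8B,Hs_m\}+2HG\|w-w^*\|.$$

Squaring,

$$\|\delta^m-\xi^m\|_A^2\le16BHs_m+8H^2G^2\|w-w^*\|^2 .$$

On the other hand, strong convexity of $F$ gives

$$h_\infty(w,\delta)-F^*=\operatorname{avg}_ms_m+F(w)-F^*\ge\operatorname{avg}_ms_m+\tfrac\lambda2\|w-w^*\|^2 .$$

The claim follows from Eq. 7. ∎

### A.5. Proof of Theorem 1

Here and in A.6 we treat fixed and annealed $K$ together.

- For fixed $K$, let $w^\circ$ minimize $F_K$, let $F^\circ=F_K^*$ and $\beta(K)=0$, and let $\xi^m$ minimize $g^m_K(w^\circ,\cdot)$.
- Under annealing, let $w^\circ=w^*$, $F^\circ=F^*$ and $\beta(K)=\Lambda/K$, and let $\xi^m$ minimize $g^m_\infty(w^*,\cdot)$.

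In both cases

$$h_K(w^\circ,\xi)\le F^\circ+\beta(K).\tag{9}$$

By Lemma 2 we may choose $\|\xi^m\|_A\le4B$.

Let $v_t$ be the loss gradient used in Eq. 6. Then $tw_{t+1}=(t-1)w_t-v_t/\lambda$. It follows that $w_t\in W$ for $t\ge2$, and that for $t<t'$,

$$w_{t'}-w_t=-\frac1{t'-1}\sum_{s=t}^{t'-1}\Big(w_t+\frac{v_s}\lambda\Big).\tag{10}$$

Fix an epoch $j\ge2$ with parameter $K=K_j$, taking $(w,\delta)$ to $(w',\delta')$. By Eq. 10, any two weight vectors in this epoch, including its endpoints, are within $\rho=2G/(\lambda j)$ of each other.

Suppose example $m$ is visited at weights $u_m$ and its passes decrease $g^m_K$ by $q_m$. Let $v^0_m$ and $v^+_m$ be its gradients in $w$ before and after the passes. Define

$$Q(x)=\tfrac\lambda2\|x\|^2+\operatorname{avg}_m\big[g^m_K(u_m,\delta'^m)+v^+_m\cdot(x-u_m)\big].$$

We have three bounds:

$$\begin{aligned}h_K(w',\delta')&\le Q(w')+KG^2\rho^2/2,\\ Q(w)&\le h_K(w,\delta)+\operatorname{avg}_m\big[-q_m+2G\rho\sqrt{RKq_m}\big],\\ Q(w^\circ)&\le F^\circ+\beta(K)+\operatorname{avg}_m8B\sqrt{Kq_m}.\end{aligned}$$

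The first is smoothness in $w$. For the second, convexity gives

$$g^m_K(w,\delta^m)\ge g^m_K(u_m,\delta'^m)+q_m+v_m^0\cdot(w-u_m),$$

and Lemma 1 bounds $\|v_m^+-v_m^0\|$. The third follows from joint convexity at $(u_m,\delta'^m)$, Eq. 9, and Lemma 1 with $\|\delta'^m-\xi^m\|_A\le8B$.

The minimizer of $Q$ is $-\operatorname{avg}_mv^+_m/\lambda$. By Eq. 10, $w'$ lies a fraction $1/j$ of the way from $w$ to this minimizer. With $c=(1-1/j)^2$,

$$Q(w')=cQ(w)+(1-c)\min Q\le cQ(w)+(1-c)Q(w^\circ).$$

Note that $c\ge\frac14$ and $1-c\le2/j$. Put $a=2G\rho\sqrt{RK}$ and $a'=16B\sqrt K/j$. When the three bounds are combined, the terms involving $q_m$ total at most

$$-cq_m+(ca+a')\sqrt{q_m}\le\frac{(ca+a')^2}{4c}\le\frac{a^2}2+2a'^2 .$$

Furthermore, $a^2/2+2a'^2+KG^2\rho^2/2\le KM/j^2$.

Let $\Delta_j$ be the value of $h_{K_j}-F^\circ$ after epoch $j$. Since $h_{K_j}\le h_{K_{j-1}}$, we obtain

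$$j^2\Delta_j\le(j-1)^2\Delta_{j-1}+K_jM+2j\beta(K_j).$$

The last two terms sum to $KM$ in part (a) and to $3\sqrt{M\Lambda j}$ in part (b). Summing over $2\le j\le J$ proves both parts. ∎

### A.6. Proof of Theorem 2

Let $S_t=t(t+1)/2$. Then

$$S_T\bar w_T=\sum_{t\le T}tw_t,\qquad S_{t-1}(\bar w_t-\bar w_{t-1})=t(w_t-\bar w_t).\tag{11}$$

Let $\delta_t$ denote all messages at the start of iteration $t$. Since $\bar w_t\in W$, Lemma 2 gives $\|\delta^m_t\|_A\le4B$ throughout. Define

$$L_t(w,\delta)=\operatorname{avg}_mg^m_{K_t}(w,\delta^m),\qquad \mathcal E_t=\mathbb E\,h_{K_t}(\bar w_t,\delta_{t+1})-F^\circ .$$

In every part, $\mathcal E_T$ bounds the error in the statement. All four schedules are nondecreasing, so $L_t\le L_{t-1}$.

Let $\xi_t^m$ be minimizers as in A.5, now chosen nearest to $\delta^m_t$. Put $D_{t,m}=\|\delta^m_t-\xi^m_t\|_A$ and $D_t^2=\operatorname{avg}_mD_{t,m}^2$. By Lemma 2, $D_t\le8B$ and $D_1\le4B$.

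**Step 1: moving the weights.** Condition on the past, before the draw in iteration $t$. The mean of $v_t$ is $\bar v_t=\nabla_wL_t(\bar w_t,\delta_t)$. Let $q_m$ be the decrease that the passes would achieve if example $m$ were drawn. Terms multiplied by $S_0=0$ are omitted below. We have

$$\begin{aligned}S_tL_t(\bar w_t,\delta_t)-S_{t-1}L_{t-1}(\bar w_{t-1},\delta_t)&\le tL_t(\bar w_t,\delta_t)+S_{t-1}\bar v_t\cdot(\bar w_t-\bar w_{t-1})\\&=t\big[L_t(\bar w_t,\delta_t)+\bar v_t\cdot(w_t-\bar w_t)\big]\\&\le t\Big[L_t(w^\circ,\xi_t)+\bar v_t\cdot(w_t-w^\circ)+\operatorname{avg}_m\sqrt{K_tq_m}\,D_{t,m}\Big].\end{aligned}$$

The first line uses $L_t\le L_{t-1}$ and convexity in $w$. The second uses Eq. 11. The third uses joint convexity at $(\bar w_t,\delta_t)$ and Lemma 1.

**Step 2: moving the messages.** The conditional mean of $L_t(\bar w_t,\delta_{t+1})$ is $L_t(\bar w_t,\delta_t)-\frac1n\operatorname{avg}_mq_m$. For each $m$,

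$$t\sqrt{K_tq_m}\,D_{t,m}-\frac{S_t}nq_m\le\frac{nK_tt^2}{4S_t}D_{t,m}^2\le\frac{nK_t}2D_{t,m}^2 .$$

Combine this with Step 1, take expectations, and sum over $t$:

$$S_T\,\mathbb EL_T(\bar w_T,\delta_{T+1})\le\sum_{t\le T}\mathbb E\Big[tL_t(w^\circ,\xi_t)+t\,v_t\cdot(w_t-w^\circ)+\frac{nK_t}2D_t^2\Big].\tag{12}$$

**Step 3: the gradient steps.** Let $\phi_t(x)=\frac\lambda2\|x\|^2+v_t\cdot x$. It is $\lambda$-strongly convex, and $\|\nabla\phi_t(w_t)\|\le2G$. Expanding $\|w_{t+1}-w^\circ\|^2$ and using nonexpansiveness of $\Pi_W$ gives

$$\phi_t(w_t)-\phi_t(w^\circ)\le\frac\lambda4\Big[(t-1)\|w_t-w^\circ\|^2-(t+1)\|w_{t+1}-w^\circ\|^2\Big]+\frac{4G^2}{\lambda(t+1)}.$$

After multiplication by $t$ the brackets telescope, so

$$\sum_{t\le T}t\big(\phi_t(w_t)-\phi_t(w^\circ)\big)\le4G^2T/\lambda.$$

By Eq. 11 and convexity, $S_T\|\bar w_T\|^2\le\sum_tt\|w_t\|^2$. Add $\lambda/2$ times the expectation of this inequality to Eq. 12, and use Eq. 9:

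$$S_T\mathcal E_T\le\frac{4G^2T}\lambda+\sum_{t\le T}\Big[t\beta(K_t)+\frac{nK_t}2\mathbb ED_t^2\Big].\tag{13}$$

**Parts (a) and (b).** Use $D_t^2\le64B^2$. In (a), each bracket in Eq. 13 is at most $32nKB^2$. In (b), each is at most $(6+\frac{16}3)B\sqrt{n\Lambda t}\le12B\sqrt{n\Lambda T}$. Dividing by $S_T$ gives both bounds.

**Part (c).** For $t\ge2$, apply Lemma 4 at $(\bar w_{t-1},\delta_t)$. With Eq. 3 it gives

$$\mathbb ED_t^2\le\kappa\,\mathcal E_{t-1}.\tag{14}$$

Let $Z=16G^2/\lambda+8n\kappa\Lambda$. We prove $\mathcal E_T\le Z/(T+1)$ by induction on $T$.

For $2\le t\le T$, Eq. 14 and the induction hypothesis give $\frac{nK_t}2\mathbb ED_t^2\le t\mathcal E_{t-1}/4\le Z/4$. For $t=1$ this term is at most $4B^2/\kappa\le\kappa/64\le Z/4$, because $\kappa\ge16B$ and $\Lambda\ge\log2$. Also $t\beta(K_t)=2n\kappa\Lambda$. Thus Eq. 13 yields

$$S_T\mathcal E_T\le T\big(4G^2/\lambda+2n\kappa\Lambda+Z/4\big)=TZ/2,$$

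which is the claim.

**Part (d).** Choose $t_0\ge2$ with $\log(t_0+2)\ge2n\kappa$. Put

$$Z_0=32nB^2\sum_{t<t_0}K_t,\qquad Z=4(Z_0+4G^2/\lambda+\Lambda).$$

Assume inductively that $\mathcal E_t\le Z\log(t+2)/(t+1)$ for $t<T$. For $t_0\le t\le T$, Eq. 14 gives $\frac{nK_t}2\mathbb ED_t^2\le t\mathcal E_{t-1}/4\le\frac Z4\log(T+2)$. The corresponding terms with $t<t_0$ total at most $Z_0$. Since $\log(T+2)\ge1$,

$$S_T\mathcal E_T\le T\log(T+2)\big(Z_0+4G^2/\lambda+\Lambda+Z/4\big)=\tfrac12TZ\log(T+2).$$

This completes the induction. ∎

### A.7. Proof of Theorem 3

We show that a stage halves the error bound. Suppose its input has $w\in W$, $\|\delta^m\|_A\le4B$ for all $m$, and $h_\infty(w,\delta)-F^*\le\eta$. These conditions hold initially with $\eta=1$, since $h_\infty(0,0)\le1$ and $F^*\ge0$. The first two are preserved by convexity of $W$ and Lemma 2.

**One iteration.** Since $(\operatorname{osc}\varphi)^2\le2\|\varphi\|_2^2$, Cauchy–Schwarz at each factor gives $\|v\|_A^2\le2\sigma\|v\|_2^2$. Write

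$$(u,v)=\tilde X_t-Y_t=\tfrac2{t+1}(Z_{t+1}-Z_t).$$

By Eq. 4,

$$h_K(\tilde X_t)\le h_K(Y_t)+\nabla h_K(Y_t)\cdot(u,v)+\tfrac12\big[(\lambda+2KG^2)\|u\|^2+K\sigma\operatorname{avg}_m\|v^m\|_2^2\big].$$

Next, suppose a pass at potentials $\theta$ takes $\delta$ to $\delta^+$ with decrease $q$. For any message vector $v'$, convexity and Lemma 1 give

$$g_K(\delta^+;\theta)\le g_K(\delta+v';\theta)+\sqrt{Kq}\,\|v'\|_A-q\le g_K(\delta+v';\theta)+\tfrac K4\|v'\|_A^2 .$$

Apply this to each example with $v'=v^m$. It yields $h_K(X_t)\le h_K(\tilde X_t)+\frac{K\sigma}2\operatorname{avg}_m\|v^m\|_2^2$. Therefore

$$h_K(X_t)\le h_K(Y_t)+\nabla h_K(Y_t)\cdot(\tilde X_t-Y_t)+\tfrac12\|\tilde X_t-Y_t\|_K^2 .$$

Multiply by $S_t=t(t+1)/2$. Use $S_t\tilde X_t=S_{t-1}X_{t-1}+tZ_{t+1}$, convexity, and $2S_t/(t+1)^2\le1$. For any point $X^\circ$ with weights in $W$,

$$\begin{aligned}S_th_K(X_t)&\le S_{t-1}h_K(X_{t-1})+t\big[h_K(Y_t)+\nabla h_K(Y_t)\cdot(Z_{t+1}-Y_t)\big]+\|Z_{t+1}-Z_t\|_K^2\\&\le S_{t-1}h_K(X_{t-1})+t\,h_K(X^\circ)+\|X^\circ-Z_t\|_K^2-\|X^\circ-Z_{t+1}\|_K^2 .\end{aligned}$$

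The second line uses the optimality of $Z_{t+1}$ and convexity. Summing over $t$,

$$h_K(X_T)\le h_K(X^\circ)+\|X^\circ-X_0\|_K^2/S_T.\tag{15}$$

**One stage.** Take $X^\circ=(w^*,\xi)$, with $\xi$ given by Lemma 4 for the input point. Add constants to the messages of $\xi$ so that each $\xi^m_{ij}-\delta^m_{ij}$ has midrange zero. Then $\|\xi^m-\delta^m\|_2^2\le\frac k4\|\xi^m-\delta^m\|_A^2$. Strong convexity gives $\|w-w^*\|^2\le2\eta/\lambda$. Using $K=4\Lambda/\eta$ and $16G^2/\lambda\le\kappa$,

$$\|X^\circ-X_0\|_K^2\le2\eta+16\Lambda G^2/\lambda+2\Lambda\sigma k\kappa\le2\eta+3\Lambda\sigma k\kappa .$$

Since $T^2\ge16+24\Lambda\sigma k\kappa/\eta$, the last term in Eq. 15 is at most $\eta/4$. By Eq. 3, $h_K(X^\circ)\le F^*+\eta/4$. Hence $h_\infty(X_T)-F^*\le\eta/2$.

There are $\lceil\log_2(1/\epsilon)\rceil$ stages. Each has $\eta>\epsilon$ and length at most $5+5\sqrt{\Lambda\sigma k\kappa/\eta}$. The square roots form a geometric sequence, and $5/(1-2^{-1/2})<18$, which gives the stated total. ∎
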